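# Classification Lower Bounds for Every Dyadic Shape of the Bayes Rule, and the Price of an Unknown Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lecué's sparse classes of Bayes rules are invariant under the automorphisms of the dyadic tree. We call the orbit of a rule under these automorphisms its shape, and we prove a lower bound for each shape separately. Throughout, the design density is bounded above and below, and the strong margin assumption holds with a known parameter $h\in(0,1)$. The lower bound is the bias of an optimally pruned tree, with no variance term. On every invariant class, this bias decides which polynomially regular rates can be reached, and a penalized dyadic tree reaches them. We then compare with an oracle that knows the shape and has $n$ observations. To match its minimax risk for all shapes, up to a constant factor and an additive $O(1/n)$, a sample size of order $n\log n/\log\log n$ is necessary and sufficient. Lecué's histogram needs order $n\log n$.

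## 1 Introduction

Let $(X_i,Y_i)_{1\le i\le n}$ be independent copies of a pair $(X,Y)$ with distribution $\pi$ on $[0,1]^d\times\{-1,1\}$. A *rule* is a Borel function $g:[0,1]^d\to\{-1,1\}$, and its misclassification error is $R(g)=\mathbb P(g(X)\ne Y)$. With $\eta(x)=\mathbb P(Y=1\mid X=x)$, this error is minimal at the *Bayes rule* $f^*=\operatorname{sign}(2\eta-1)$. A classifier $\tilde f_n$ is a rule computed from the sample. Its *excess risk* is $\mathcal E_\pi(\tilde f_n)=\mathbb E_\pi R(\tilde f_n)-R(f^*)$.

We fix $0<a\le1\le A<\infty$ and $0<h<1$, and work under the two assumptions of Lecué (2006).

**(A1)** $X$ has a Lebesgue density with values in $[a,A]$.

**Strong Margin Assumption (SMA).** $|2\eta(X)-1|\ge h$ almost surely.

For a class of rules $\mathcal F$, let $\mathcal P(\mathcal F)$ be the set of all $\pi$ satisfying (A1), (SMA) and $f^*\in\mathcal F$. The minimax risk is
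$$\mathcal R_n(\mathcal F)=\inf_{\tilde f_n}\sup_{\pi\in\mathcal P(\mathcal F)}\mathcal E_\pi(\tilde f_n).$$

Lecué studies the classes $\mathcal F_w$ of rules whose dyadic tree has at most $w(j)$ leaves at depth $j$. On his truncated classes, a histogram has rate $\log n/n$ and his lower bound is $1/n$. On his exponential classes the two bounds are $(\log n/n)^{1-\alpha}$ and $n^{-(1-\alpha)}$. The journal version of his paper is also optimal up to a logarithm.

We ask how far such results can be improved by any assumption on the tree and any classifier. The strongest assumption of this type gives the whole labelled tree of $f^*$, except for the order of the children of each node. We call this information the *shape* of $f^*$. Under (A1) and (SMA) we prove the following.

1. For every rule $f$, the minimax risk over the shape of $f$ is at least a constant times the bias of the tree obtained by pruning $f$ with a penalty of order $1/n$ per node (Theorem 3).
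2. A penalized dyadic tree satisfies an upper bound in terms of approximation errors alone, up to a negligible remainder (Theorem 2). Consequently, on any union of shapes, the minimax risk has a given polynomially regular order if and only if the largest pruning bias has that order (Corollary 1).
3. At a single sample size, knowing the shape is worth a factor of order $\log n/\log\log n$ in the number of observations, in the worst case (Theorem 4).

As applications, we find the minimax rate of $\mathcal F_w$ for eventually nondecreasing $w$ above a minimal size, which closes both gaps above. We also exhibit a class $\mathcal F_w$ of infinite VC dimension with rate $1/n$. Finally, we find the rate when the Haar coefficients of $f^*$ lie in an $\ell^1$-ball, a model proposed in Remark 4 of Lecué (2006).

The classifier is not new. Pruning is due to Breiman et al. (1984), and its dyadic form to Donoho (1997). Risk bounds for classification trees are given by Scott and Nowak (2006), Blanchard et al. (2007), Binev et al. (2014) and Xu et al. (2026). The closest to our setting is Blanchard et al., who use a penalty proportional to the size of the tree. These bounds add a complexity term to the bias. Theorem 5(ii) shows that the best value of "bias plus size$/n$" can exceed the minimax risk by a factor of order $\log n$. By contrast, in Gaussian white noise the analogous sum characterizes the rates of model selection (Autin et al., 2010).

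Massart and Nédélec (2006) proved that a logarithm is necessary under (SMA) for sufficiently rich VC classes, and Zhivotovskiy and Hanneke (2016) refined this through local entropy. Those bounds use a worst-case design and need a rich class. Ours start from one arbitrary rule and use the uniform design. The idea of competing with an oracle that knows the target up to a symmetry is borrowed from discrete distribution estimation (Orlitsky and Suresh, 2015; Valiant and Valiant, 2016).

Section 2 introduces shapes and pruning. Section 3 states the results, Section 4 discusses them, and Section 5 contains the proofs.

## 2 Classes of Bayes Rules with a Given Shape

Put $b=2^d$ and write $|U|$ for Lebesgue measure. Let $\mathcal D_j$ be the partition of $[0,1]^d$ into the $b^j$ dyadic cubes of *level* $j$. All cubes below are dyadic, and each has $b$ children. For two rules, set
$$\Delta_U(f,g)=|U\cap\{f\ne g\}|.$$
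Here and below, the subscript is dropped when it is the whole cube.

A *block* of $f$ is a maximal cube on which $f$ is almost everywhere constant. In this language, $\mathcal F_w$ consists of the rules whose blocks cover almost all of $[0,1]^d$ and which have at most $w(j)$ blocks of level $j$ for each $j$. Lecué calls it an *$L^1$-ball* when $\sum_jw(j)b^{-j}<\infty$. The *size* $s_Q(f)$ is the number of cubes contained in $Q$ on which $f$ is not almost everywhere constant.

Up to a null set, a point is described by the sequence $(x_1,x_2,\dots)\in\{1,\dots,b\}^{\mathbb N}$ of the successive children containing it. Attach a permutation $\sigma_u$ of $\{1,\dots,b\}$ to each finite word $u$, that is, to each cube. The map given by $\sigma(x)_k=\sigma_{x_1\dots x_{k-1}}(x_k)$ is called a *rearrangement*. It preserves Lebesgue measure and permutes each $\mathcal D_j$.

Let $G_Q$ be the group of rearrangements whose nontrivial permutations are attached to cubes contained in $Q$. A *uniform* element of $G_Q$ is obtained by drawing these permutations independently and uniformly. Its law is the Haar measure, and it sends a given point of $Q$ to a uniform point of $Q$.

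**Definition 1.** The *shape* of $f$ is the set of all $f\circ\sigma$, where $\sigma$ is a rearrangement. We write $\mathcal R_n(f)$ for the minimax risk over this set. A nonempty class is *symmetric* if it is a union of shapes.

Every nonempty $\mathcal F_w$ is symmetric. For a second example, let $E_jf$ be the function obtained by averaging $f$ over each cube of level $j$. The class of rules
$$\mathcal H_{\gamma,L}=\Big\{f:\ \sum_{j\ge0}b^{\gamma j}\|E_{j+1}f-E_jf\|_1\le L\Big\}$$
is symmetric. For $d=1$ and $\gamma=1/2$, the sum is the $\ell^1$-norm of the orthonormal Haar wavelet coefficients of $f$.

We now fix a rule $f$ and describe how to prune it. The *minority mass* of a cube is
$$m(Q)=\min\{\Delta_Q(f,1),\Delta_Q(f,-1)\},$$
and a sign attaining this minimum is a *majority sign*. The function $m$ is superadditive: splitting a cube never increases the total minority mass.

A *tree on $Q$* is a finite set $T$ of subcubes of $Q$ which contains the parent of each of its members other than $Q$. Its *leaves* are the children of its members that are not in $T$. The empty tree has the single leaf $Q$. The set $\partial T$ of leaves partitions $Q$. For $t>0$, put
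$$K_t(Q)=\min_{T\text{ tree on }Q}\Big\{\sum_{P\in\partial T}m(P)+t\operatorname{card}T\Big\}.$$
Separating the empty tree from the others gives
$$K_t(Q)=\min\Big\{m(Q),\ t+\sum_{Q'\text{ child of }Q}K_t(Q')\Big\}.\tag{1}$$

**Definition 2.** The *pruned tree* $T_t$ is the set of cubes $Q$ such that $K_t(P)<m(P)$ for every cube $P\supseteq Q$. The *pruning bias* and the *histogram bias* of $f$ are
$$\beta_f(t)=\sum_{Q\in\partial T_t}m(Q),\qquad \rho_f(j)=\sum_{Q\in\mathcal D_j}m(Q).$$

Let $f_t$ be a rule equal to a majority sign on each leaf of $T_t$, so that $\Delta(f_t,f)=\beta_f(t)$. Part (i) below collects standard facts on pruning.

**Proposition 1.**

(i) *The tree $T_t$ is finite and attains $K_t([0,1]^d)$. Each leaf satisfies $K_t(Q)=m(Q)$, and each $Q\in T_t$ satisfies*
$$t\operatorname{card}\{P\in T_t:P\subseteq Q\}<m(Q).\tag{2}$$
*The function $\beta_f$ is nondecreasing.*

(ii) *We have $\rho_f(j)\le\beta_f(b^{-j})$ for $j\ge0$, and $\beta_f\big(b^{-j}/(2j)\big)\le3\rho_f(j)$ for $j\ge1$.*

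## 3 Rates of Convergence over Symmetric Classes under (SMA)

We use the constants
$$\theta=\frac{ah^2}{4},\qquad M=\frac{3A}{\theta},\qquad \kappa=h\log\frac{1+h}{1-h}.$$
For a rule $f$, let $\pi_f$ be the distribution with uniform design and $\eta=(1+hf)/2$. Since $R(g)-R(f^*)=\mathbb E\big[|2\eta(X)-1|\mathbf 1_{g(X)\ne f^*(X)}\big]$, this difference is at most $A\Delta(g,f^*)$ under (A1). Under $\pi_f$ it equals $h\Delta(g,f)$.

### 3.1 Approximation Result

The lower bound rests on the following fact: if $f$ is hard to approximate by small trees, then a random rearrangement of $f$ is unlikely to be close to any given rule.

**Theorem 1 (Converse approximation theorem).** *Let $f,g$ be rules, $Q$ a cube and $t>0$. If $\sigma$ is uniform in $G_Q$ and $K_t$ is computed from $f$, then*
$$\mathbb E\exp\Big(-\frac{\Delta_Q(f\circ\sigma,g)}t\Big)\le\exp\Big(-\frac{K_t(Q)}{16bt}\Big).$$

**Remark 1.** Take $Q=[0,1]^d$, sum over any finite set of rules $\mathcal G$, and apply Jensen's inequality. This gives
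$$\mathbb E\min_{g\in\mathcal G}\Delta(f\circ\sigma,g)+t\log\operatorname{card}\mathcal G\ \ge\ \frac{K_t([0,1]^d)}{16b}.$$
So even a dictionary designed for a single shape has no better trade-off between error and description length than dyadic trees, up to a constant. For whole Besov balls, the optimality of tree encoding is due to Cohen et al. (2001).

### 3.2 Estimation Result

Let $\mathcal L_Q(g)=\operatorname{card}\{i\le n:X_i\in Q,\ g(X_i)\ne Y_i\}$. For $q\ge1$, define
$$\hat g_{n,q}\in\operatorname*{argmin}_g\Big\{\mathcal L(g)+\frac{2bq}{h}\,s(g)\Big\}.$$
The minimum runs over the rules that are constant on the leaves of some tree. Ties are broken by a fixed enumeration.

**Theorem 2 (Estimation theorem).** *Let $\pi$ satisfy (A1) and (SMA), with an arbitrary Bayes rule $f$. Put $t=4bq/(\theta n)$ and $\omega_j=\min\{1,(4b^{j+1}t)^q\}$. Then*
$$\mathcal E_\pi(\hat g_{n,q})\le A\Big[M\beta_f(t)+4b\sum_{j:\,b^{-j}>2t}\omega_j\,\rho_f(j)+2t^{q+1}\Big].$$

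**Remark 2.** At most two levels satisfy $2t<b^{-j}\le4bt$, and the weights decrease geometrically on coarser levels. Hence
$$\sum_{j:\,b^{-j}>2t}\omega_j\le4.\tag{3}$$
The usual variance term $t\operatorname{card}T_t$ does not appear in the bound.

### 3.3 Optimality

**Theorem 3.** *For every rule $f$, every classifier $\tilde f_n$ with $n\ge1$, and every $j\ge0$,*
$$\sup_\sigma\mathcal E_{\pi_{f\circ\sigma}}(\tilde f_n)\ \ge\ h\max\Big\{\frac1{32b}\,\beta_f\Big(\frac1{32b\kappa n}\Big),\ (1-b^{-j})^n\rho_f(j)\Big\}.$$
*In particular, $\mathcal R_n(f)$ is at least the right-hand side.*

For $r\ge1$, call $\phi:[1,\infty)\to(0,\infty)$ an *$r$-regular rate* if $\phi(x)$ is nonincreasing and $x^r\phi(x)$ is nondecreasing. These are the polynomially regular rates of the introduction. Put $\beta_{\mathcal F}=\sup_{f\in\mathcal F}\beta_f$.

**Corollary 1.** *Let $\mathcal F$ be symmetric and let $\phi$ be $r$-regular. The following are equivalent:*

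(i) $\mathcal R_n(\mathcal F)=O(\phi(n))$;

(ii) $\beta_{\mathcal F}(1/n)=O(\phi(n))$;

(iii) $\sup_{\pi\in\mathcal P(\mathcal F)}\mathcal E_\pi(\hat g_{n,r+1})=O(\phi(n))$.

*Moreover, as $n\to\infty$, $\mathcal R_n(\mathcal F)\asymp\phi(n)$ if and only if $\beta_{\mathcal F}(1/n)\asymp\phi(n)$.*

Thus knowing the shape never improves a regular rate. At a given sample size it can help, and the next theorem says by how much.

**Theorem 4.** *Put $\ell_n=\log n/\log\log n$. There are positive constants $c,C,n_0$, depending only on $d,h,a,A$, such that the following holds for $n\ge n_0$.*

(i) *If $N\ge Cn\ell_n$, then for every $\pi$ satisfying (A1) and (SMA),*
$$\mathcal E_\pi(\hat g_{N,3\ell_n})\le C\big(\mathcal R_n(f^*)+n^{-3}\big).$$

(ii) *If $N\le cn\ell_n$, then for every classifier $\tilde f_N$ there is a rule $f$ of finite size such that*
$$\mathcal E_{\pi_f}(\tilde f_N)\ge(\log n)\big(\mathcal R_n(f)+n^{-1}\big).$$

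Let $\hat f^{(J)}_N$ be Lecué's histogram. It takes a majority vote in each cube of level $J$, and returns $-1$ on ties and on empty cubes.

**Proposition 2.** *If $2\le n\le b^J<bn$ and $N\ge6b\theta^{-1}n\log n$, then $\hat f_N^{(J)}$ satisfies the risk bound of Theorem 4(i), with a constant depending only on $d,h,a,A$. If $N=o(n\log n)$, then for any deterministic levels $J=J_n$,*
$$\sup_f\frac{\mathcal E_{\pi_f}(\hat f_N^{(J)})}{\mathcal R_n(f)+n^{-1}}\longrightarrow\infty.$$

For this criterion, the sample size of the histogram can therefore be reduced by a factor of order $\log\log n$, and by no more.

### 3.4 Rates of Convergence for Some Classes of Prediction Rules

**Theorem 5.** *Each of the following rates is attained by $\hat g_{n,2}$. The constants may depend on the class and on $d,h,a,A$.*

(i) *Let $\mathcal F_w$ be an $L^1$-ball with $w(0)\ge1$ and $w(j)\ge b-1$ for $j\ge1$. Suppose that from some level on, $w$ is nondecreasing and at least $b$. Then*
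$$\mathcal R_n(\mathcal F_w)\asymp\sum_{j\ge0}w(j)\min\{n^{-1},b^{-j}\}.$$

(ii) *Let $w(j)=b^2$ for even $j$ and $w(j)=0$ for odd $j$. Then $\mathcal R_n(\mathcal F_w)\asymp1/n$. This class has infinite VC dimension, and $\sup_{f\in\mathcal F_w}K_{1/n}([0,1]^d)$ is at least of order $\log n/n$.*

(iii) *For $0<\gamma<1$ and $L>0$, we have $\mathcal R_n(\mathcal H_{\gamma,L})\asymp(\log n/n)^\gamma$.*

For Lecué's truncated classes, $w(j)=b^{\min(j,K)}$ with $K\ge1$. Part (i) gives $\log n/n$, so his upper bound is sharp. For his exponential classes, $w(j)=b^{\alpha j}$ for large $j$, with $0<\alpha<1$. Part (i) gives $n^{-(1-\alpha)}$, so his lower bound is sharp. This last rate agrees with the bracketing entropy bounds of Massart and Nédélec (2006).

## 4 Discussion

The number of nonzero coefficients does not determine the risk. The class in Theorem 5(ii) and a truncated class both allow of order $\log n$ blocks above the scale $1/n$. In the first, every cube on which the rule is not constant contains a fixed proportion of each sign. The data then show which branch to follow, and errors are concentrated in the last few levels. A truncated class contains rules that differ from a constant on one isolated cube, and nothing at coarser levels points to that cube. The pruning bias distinguishes these cases, while the penalized error $K_t$ does not.

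The factor in Theorem 4 comes from combining a visible part with a hidden one. A visible pattern can tell the oracle which cells, each containing about $\log n$ observations, hide a small feature. The oracle can locate such a feature if it contains about $\log\log n$ observations. A classifier that does not know the shape must search polynomially many cells, and needs about $\log n$ observations in the feature.

Geometric classes, such as the discs discussed by Lecué, are not symmetric. However, a classifier that commutes with rearrangements has the same risk under all $\pi_{f\circ\sigma}$, so it obeys Theorem 3 at $\pi_f$ itself. The histogram is one such classifier. To do better at a particular rule, one must use information that the tree does not contain, for instance which cubes are adjacent.

Our constants are not optimized, and the penalty requires a lower bound on the margin. The restriction $h<1$ is needed in our proofs of the first bound of Theorem 3 and of Theorem 4(ii), since $\kappa$ is infinite at $h=1$.

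## 5 Proofs

**Proof of Proposition 1.** (i) If $Q\in T_t$, then (1) gives $t\le K_t(Q)<m(Q)\le|Q|/2$, so $T_t$ is finite. All strict ancestors of a leaf lie in $T_t$, so a leaf satisfies $K_t(Q)=m(Q)$. Iterating (1) down to the leaves proves that $T_t$ is optimal, and gives (2). When $t$ increases, $K_t$ increases and $T_t$ shrinks. Superadditivity then shows that $\beta_f$ is nondecreasing.

(ii) For $t=b^{-j}$, all leaves have level at most $j$, which gives the first inequality.

Now let $t=b^{-j}/(2j)$. Let $Q$ be a leaf of level less than $j$, with majority sign $\epsilon$. Suppose that some $P\in\mathcal D_j$ inside $Q$ has $\Delta_P(f,\epsilon)>3|P|/4$. Splitting the strict ancestors of $P$ in $Q$ costs at most $jt=|P|/2$, and changing the sign on $P$ gains more than $|P|/2$. This contradicts $K_t(Q)=m(Q)$.

So every such $P$ has $\Delta_P(f,\epsilon)\le3m(P)$, and $m(Q)\le3\sum_Pm(P)$. The leaves of level at least $j$ partition the remaining cubes of $\mathcal D_j$, and superadditivity applies to them. ∎

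**Proof of Theorem 1.** Put $k(f,g)=\exp(-\Delta_Q(f,g)/t)$ and
$$W(Q)=\mathbb E\,k(f\circ\sigma,f\circ\sigma'),$$
where $\sigma,\sigma'$ are independent and uniform in $G_Q$. The triangle inequality for $\Delta_Q$ gives $(\mathbb E\,k(f\circ\sigma,g))^2\le W(Q)$. It therefore suffices to prove
$$W(Q)\le e^{-cz(Q)},\qquad\text{where } c=\frac1{8b},\quad z(Q)=\frac{K_t(Q)}t+\mathbf 1_{m(Q)\ge t}.\tag{4}$$

*Two recursive inequalities.* On rules, $k(f,g)=\exp(-\|f-g\|^2_{L^2(Q)}/(4t))$ is a Gaussian kernel. So $k(f,g)=\langle\Phi(f),\Phi(g)\rangle$ for a continuous map $\Phi$ into a Hilbert space.

Let $\tau$ be any random element of $G_Q$ independent of $\sigma$, and let $\tau'$ be an independent copy of $\tau$. The product $\tau\circ\sigma$ is uniform, and $k$ is unchanged when both arguments undergo the same rearrangement. Jensen's inequality gives
$$W(Q)=\|\mathbb E\,\Phi(f\circ\tau\circ\sigma)\|^2\le\mathbb E_\sigma\|\mathbb E_\tau\Phi(f\circ\tau\circ\sigma)\|^2=\mathbb E\,k(f\circ\tau,f\circ\tau').$$

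Let $Q_1,\dots,Q_b$ be the children of $Q$, in any order, and put $p_i=|Q_i\cap\{f=1\}|$. Take $\tau=\tau_1\circ\dots\circ\tau_b$, with $\tau_i$ independent and uniform in $G_{Q_i}$. We obtain
$$W(Q)\le\prod_iW(Q_i).\tag{5}$$

Next, with probability $1/2$, compose this $\tau$ on the right with the exchange of $Q_1$ and $Q_2$. If exactly one of $\tau,\tau'$ includes the exchange, then $f\circ\tau$ and $f\circ\tau'$ differ on measure at least $|p_1-p_2|$ in each of $Q_1$ and $Q_2$. Hence
$$W(Q)\le\tfrac12\Big[W(Q_1)W(Q_2)+e^{-2|p_1-p_2|/t}\Big]\prod_{i\ge3}W(Q_i).\tag{6}$$

*Induction.* We prove (4) from fine levels to coarse ones. Write $z_i=z(Q_i)$. By (1),
$$z(Q)\le2+\sum_iK_t(Q_i)/t.\tag{7}$$

*Case 1: $m(Q)\le2bt$.* This case covers all sufficiently small cubes and starts the induction. Write $m=m(Q)$ and $u=m/t$. The variable $\Delta_Q(f\circ\sigma,f\circ\sigma')$ lies in $[0,2m]$ and has mean $2m(1-m/|Q|)\ge m$. By convexity, $W(Q)\le(1+e^{-2u})/2$.

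The function $u\mapsto-\log((1+e^{-2u})/2)$ is concave, vanishes at $0$, and exceeds $1/2$ at $2b$. It is therefore at least $u/(4b)=2cu$ on $[0,2b]$. Since $z(Q)\le2u$, (4) follows.

*Case 2: $m(Q_i)\ge t$ for all $i$.* Since $b\ge2$, (7) gives $z(Q)\le\sum_iz_i$. Now apply (5).

*Case 3: $m(Q)>2bt$ and some child, say $Q_1$, has $m(Q_1)<t$.* Replacing $f$ by $-f$ if necessary, assume $p_1<t$. As $\sum_ip_i\ge m(Q)>2bt$, another child, say $Q_2$, has $v:=p_2/t>2$. Then $z_1\le1$ and $z_2\le v+1$, so
$$2(p_2-p_1)/t\ \ge\ 2v-2\ \ge\ v\ \ge\ 1+2cv\ \ge\ 1+c(z_1+z_2).$$
By (6) and the induction hypothesis,
$$W(Q)\le\frac{1+e^{-1}}2\,e^{-c\sum_iz_i}\le e^{-c(2+\sum_iz_i)},$$
where we used $2c\le1/8$. Together with (7), this proves (4). ∎

The upper bounds use a standard Chernoff estimate.

**Lemma 1.** *Let $\pi$ satisfy (A1) and (SMA), with Bayes rule $f$. Let $g,g'$ be fixed rules with $\Delta_Q(g,f)\ge M\Delta_Q(g',f)$. For every real $z$,*
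$$\mathbb P\big(\mathcal L_Q(g')-\mathcal L_Q(g)\ge z\big)\le\exp\big(-n\theta\Delta_Q(g,f)-hz\big).$$

*Proof.* Let $Z$ be the contribution of one observation to the difference. On $Q\cap\{g\ne f=g'\}$,
$$\mathbb E[e^{hZ}\mid X]\le\cosh h-h\sinh h\le1-h^2/2.$$
This set has measure at least $\Delta_Q(g,f)-\Delta_Q(g',f)$. On $Q\cap\{g'\ne f\}$ we have $e^{hZ}\le3$, and elsewhere $Z=0$. Therefore
$$\mathbb Ee^{hZ}\le1-2\theta\Delta_Q(g,f)+3A\Delta_Q(g',f)\le1-\theta\Delta_Q(g,f).$$
Independence and Markov's inequality finish the proof. ∎

**Proof of Theorem 2.** Write $T=T_t$, $\hat g=\hat g_{n,q}$ and $\Lambda=2bq$. Then $n\theta=2\Lambda/t$ and $\Lambda\ge q+1$. For $P\in\mathcal D_j$, put $\omega(P)=\omega_j$. We shall use
$$ve^{-\Lambda v}\le e^{-qv}\le\min\{1,v^{-q}\},\qquad v>0.\tag{8}$$

Let $\hat T$ be the tree of cubes on which $\hat g$ is not constant. The leaves of $T\cap\hat T$ partition $[0,1]^d$. For such a leaf $Q$, either $Q\in\partial T$, or $Q\in T$ and $\hat g$ is constant on $Q$.

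All strict ancestors of $Q$ belong to $\hat T$. So replacing $\hat g$ by $f_t$ on $Q$ increases the size by at most $s_Q(f_t)-s_Q(\hat g)$. By minimality,
$$\mathcal L_Q(f_t)-\mathcal L_Q(\hat g)\ge(\Lambda/h)\big(s_Q(\hat g)-s_Q(f_t)\big).$$

The leaves on which $\Delta_Q(\hat g,f)\le M\Delta_Q(f_t,f)$ contribute at most $M\beta_f(t)$ to $\Delta(\hat g,f)$. For the others, sum over the possible restrictions $g$ of $\hat g$ to $Q$ and apply Lemma 1:
$$\mathbb E\Delta(\hat g,f)\le M\beta_f(t)+\sum_{(Q,g)}\delta\exp\Big(-\frac{2\Lambda\delta}t-\Lambda s_Q(g)+\Lambda s_Q(f_t)\Big).\tag{9}$$
Here $\delta=\Delta_Q(g,f)$. The sum runs over the pairs with $\delta>M\Delta_Q(f_t,f)$ of the following two kinds.

*First kind: $Q\in\partial T$ and $g$ has finite size $k$ on $Q$.* The rule $g$ differs from the constant $f_t$ on a block of measure at least $b^{-k}|Q|$. Hence $b^{-k}|Q|\le\delta+m(Q)\le2\delta$. By (8) with $v=2\delta/t$, the corresponding term is at most
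$$\frac t2\,b^{qk}e^{-\Lambda k}\min\{1,(t/|Q|)^q\}.$$

There are at most $2\cdot3^{bk}$ rules of size $k$ on $Q$. Indeed, for $k\ge1$ it suffices to mark each of the $bk$ children, in breadth-first order, as $1$, $-1$ or nonconstant. Also $3^bb^qe^{-2bq}\le1/2$. So the total for $Q$ is at most $2t\min\{1,(t/|Q|)^q\}$.

This is at most $2t^{q+1}$ if $Q=[0,1]^d$, and at most $2t\omega(P)$ if $Q$ has a parent $P$. The first kind therefore contributes at most $2t^{q+1}+2bt\sum_{P\in T}\omega(P)$.

*Second kind: $Q\in T$ and $g=\pm1$.* By (2), $ts_Q(f_t)\le m(Q)\le\delta$. By (8), the two terms sum to at most $2te^{-qm(Q)/t}$.

Choose $P\in T$ inside $Q$ with no child in $T$, and say it lies $l\ge0$ levels below $Q$. By (2), $m(Q)\ge(l+1)t$. By (1), $m(P)$ exceeds the total minority mass of the children of $P$, so these children have no common majority sign. Each sign thus occupies at least half of some child, and $m(Q)\ge m(P)\ge|P|/(2b)$. Averaging the two lower bounds on $m(Q)$ gives
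$$e^{-qm(Q)/t}\le e^{-(l+1)/2}e^{-q|P|/(4bt)}\le e^{-(l+1)/2}\omega(P).$$
The pair $(P,l)$ determines $Q$, so the second kind contributes at most $4t\sum_{P\in T}\omega(P)$.

Finally, every $P\in T$ has $t<m(P)\le|P|/2$. Thus $t\operatorname{card}(T\cap\mathcal D_j)\le\rho_f(j)$, and $T\cap\mathcal D_j$ is empty unless $b^{-j}>2t$. Insert these bounds in (9), use $2b+4\le4b$, and multiply by $A$. ∎

The lower bounds use a form of Fano's inequality in the spirit of Zhang (2006).

**Lemma 2.** *Let $F$ be a random rule and $g_0$ a fixed rule with $\Delta(F,g_0)\le\delta$ almost surely. Suppose that $\mathbb Ee^{-\Delta(F,g)/t}\le e^{-H}$ for every rule $g$. Then every classifier satisfies*
$$\mathbb E\,\mathcal E_{\pi_F}(\tilde f_n)\ge ht(H-n\kappa\delta).$$

*Proof.* Let $\mathbb P$ be the joint law of $F$ and a sample drawn from $\pi_F$. Under $\mathbb Q$, keep the law of $F$ but draw the sample independently from $\pi_{g_0}$. Since $\mathrm{KL}(\pi_f\|\pi_g)=\kappa\Delta(f,g)$, we have $\mathrm{KL}(\mathbb P\|\mathbb Q)\le n\kappa\delta$.

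Put $Z=-\Delta(F,\tilde f_n)/t$. By independence, $\mathbb E_{\mathbb Q}e^Z\le e^{-H}$. The Donsker–Varadhan inequality $\mathbb E_{\mathbb P}Z\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^Z$ gives the result. ∎

**Proof of Theorem 3.** Take $t=1/(32b\kappa n)$. Obtain $F$ from $f$ by independent uniform rearrangements inside the leaves of $T_t$. These leave $f_t$ unchanged, so $\Delta(F,f_t)=\beta_f(t)$. On each leaf $K_t(Q)=m(Q)$. Theorem 1 and independence therefore give, for every $g$,
$$\mathbb Ee^{-\Delta(F,g)/t}\le\exp\Big(-\frac{\beta_f(t)}{16bt}\Big).$$
By Lemma 2, the average risk is at least $h\beta_f(t)\big(1/(16b)-n\kappa t\big)=h\beta_f(t)/(32b)$.

For the second bound, rearrange independently and uniformly inside each $Q\in\mathcal D_j$. With probability $(1-b^{-j})^n$, no observation falls in $Q$. Conditionally on this event, the sample is independent of the rearrangement of $Q$. At almost every point of $Q$, the rearranged rule takes each sign with probability at least $m(Q)/|Q|$. So the conditional expected measure of the errors in $Q$ is at least $m(Q)$. Sum over $Q$ and multiply by $h$. ∎

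**Proof of Corollary 1.** Multiplying the argument of $\phi$ by a constant changes its value by a bounded factor, and $\beta_{\mathcal F}$ is monotone. Hence Theorem 3 shows that (i) implies (ii). It also shows that a lower bound of order $\phi(n)$ passes from $\beta_{\mathcal F}(1/n)$ to $\mathcal R_n(\mathcal F)$. Clearly (iii) implies (i).

Assume (ii). Apply Theorem 2 with $q=r+1$, and fix $\lambda\ge4bq/\theta$. On levels with $b^{-j}\le\lambda/n$, use $\rho_f(j)\le\beta_{\mathcal F}(\lambda/n)$ and (3). On the other levels,
$$\rho_f(j)\le C\phi(b^j)\le C(n/b^j)^r\phi(n),\qquad\omega_j\le C(b^j/n)^{r+1}.$$
Summing the geometric series gives, with $C'$ independent of $n$ and $\lambda$,
$$\sup_{\pi\in\mathcal P(\mathcal F)}\mathcal E_\pi(\hat g_{n,r+1})\le C'\big(\beta_{\mathcal F}(\lambda/n)+\phi(n)/\lambda+n^{-r-2}\big).$$
Since $\phi(n)\ge\phi(1)n^{-r}$, this proves (iii).

If $\mathcal R_n(\mathcal F)\asymp\phi(n)$, take $\lambda$ large and fixed. For large $n$ the last two terms are absorbed by the left-hand side. So $\beta_{\mathcal F}(\lambda/n)$, and hence $\beta_{\mathcal F}(1/n)$, is at least of order $\phi(n)$. ∎

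**Proof of Theorem 4(i).** Write $f=f^*$ and apply Theorem 2 with sample size $N$ and $q=3\ell_n$. If $C$ is large, then $t=4bq/(\theta N)$ satisfies
$$t\le\frac1{32b\kappa n},\qquad4bt\le\frac1{en}.$$
Thus $\beta_f(t)\le32b\,\mathcal R_n(f)/h$ by Theorem 3, and $t^{q+1}\le n^{-3}$.

Put $u_j=nb^{-j}$, so that $\omega_j\le(eu_j)^{-q}$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, the second bound of Theorem 3 gives
$$\rho_f(j)\le e^{2u_j}\mathcal R_n(f)/h,\qquad j\ge1.\tag{10}$$
We split $\sum_j\omega_j\rho_f(j)$ into three ranges.

- The levels with $u_j\le1$ contribute at most $4e^2\mathcal R_n(f)/h$, by (3) and (10).
- Suppose $1<u_j\le\log n$. The function $u/\log(eu)$ increases on $[1,\infty)$, so $u_j\le\ell_n\log(eu_j)$ and $\omega_j\le e^{-3u_j}$. By (10), these levels contribute at most $h^{-1}\mathcal R_n(f)\sum_{k\ge0}e^{-2^k}\le\mathcal R_n(f)/h$.
- The levels with $u_j>\log n$, which include $j=0$, contribute at most $2(\log n)^{-q}=2n^{-3}$, since $\rho_f\le1$. ∎

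**Proof of Theorem 4(ii).** Throughout, $n$ is large. Put $B=6/\theta$ and define levels $I<J$ by
$$B\log n\le nb^{-I}<bB\log n,\qquad B\log\log n\le nb^{-J}<bB\log\log n.$$
Let $v=b^{-J}$, $k=\lfloor(I-1)/(d+1)\rfloor$ and $p=\lfloor b^{k/2}\rfloor$. Then $b^{I-J}\to0$ and $\log p\sim\log n/(2d+2)$.

*Construction.* Since $I-1-k\ge dk$, we can give the cubes $Q\in\mathcal D_k$ distinct words $(\epsilon_i(Q))_{k<i<I}$ with letters $\pm1$. In each $Q$, choose a chain
$$Q=Q_k\supset Q_{k+1}\supset\dots\supset Q_J,\qquad Q_i\in\mathcal D_i.$$
Define $g_0$ to be $\epsilon_i(Q)$ on $Q_{i-1}\setminus Q_i$ for $k<i<I$, to be $1$ on $Q_{I-1}\setminus Q_I$, and to be $-1$ on $Q_I$. For $S\subset\mathcal D_k$ with $p$ elements, let $f_S$ be $g_0$ with its sign reversed on the cubes $Q_J$, $Q\in S$.

*The risk when the shape is known.* Fix $S$. Let $\pi$ satisfy (A1) and (SMA), with Bayes rule $f_S\circ\sigma$ and $\sigma$ unknown.

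First take a majority vote in every cube of level $I$. On such a cube $g_0\circ\sigma$ is constant, and it differs from the Bayes rule on a fraction at most $b^{I-J}$. By Lemma 1, each vote recovers this constant except with probability $e^{-n\theta b^{-I}/2}\le n^{-3}$. So we recover $g_0\circ\sigma$ except with probability $n^{-2}$.

Inside $\sigma^{-1}(Q)$, the cubes on which $g_0\circ\sigma$ is not constant are exactly $\sigma^{-1}(Q_i)$, $k\le i<I$. The values on their successive differences spell the word of $Q$, and thus identify $Q$. Moreover, $\sigma^{-1}(Q_I)$ is the only child of the last of these cubes that carries $-1$. Hence $g_0\circ\sigma$ and $S$ determine the $p$ cubes $\sigma^{-1}(Q_I)$, $Q\in S$.

Inside the $p$ cubes so found, use majority votes at level $J$. Elsewhere keep the first votes. If the decoding cannot be carried out, return any rule. The Bayes rule is constant on each cube of level $J$, so each of these votes fails with probability at most $e^{-n\theta v}\le(\log n)^{-6}$. Therefore
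$$\mathcal R_n(f_S)\le A\big(n^{-2}+pb^{-I}(\log n)^{-6}\big).$$
For large $n$ this yields, uniformly in $S$,
$$(\log n)\big(\mathcal R_n(f_S)+n^{-1}\big)\le p/n.\tag{11}$$

*The risk when the shape is unknown.* Choose $p$ disjoint groups of $p$ cubes in $\mathcal D_k$. Form $S$ by drawing one cube uniformly and independently from each group. Then $\Delta(f_S,g_0)=pv$.

Let $U$ be the union of one group. Two different draws in that group give rules at distance $\Delta_U=2v$. So for any fixed $g$, at most one draw has $\Delta_U(f_S,g)<v$. With $t=v/\log p$, we get $\mathbb Ee^{-\Delta_U(f_S,g)/t}\le2/p$, and by independence
$$\mathbb Ee^{-\Delta(f_S,g)/t}\le(2/p)^p.$$
By Lemma 2, some $S$ satisfies
$$\mathcal E_{\pi_{f_S}}(\tilde f_N)\ge hpv\,\frac{\log(p/2)-N\kappa v}{\log p}.$$
Take $c=1/(8(d+1)\kappa bB)$. Then $N\kappa v\le\log n/(8d+8)\sim\frac14\log p$. The right-hand side is thus at least $hpv/2\ge p/n$ for large $n$. Comparing with (11) proves the claim. ∎

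**Proof of Proposition 2.** Let $Q\in\mathcal D_J$ have majority sign $\epsilon$ for $f^*$. Either $\Delta_Q(-\epsilon,f^*)\le Mm(Q)$, or, by Lemma 1, the vote returns $-\epsilon$ with probability at most $e^{-N\theta|Q|/2}\le n^{-3}$. The risk is therefore at most $A(M\rho_{f^*}(J)+n^{-3})$, and (10) gives the first claim.

For the second, pass to a subsequence along which $u=nb^{-J}$ is bounded or tends to infinity.

If $u$ is bounded, take $f\equiv1$. Then $\mathcal R_n(f)=0$, while empty cubes give the histogram a risk of at least $h(1-b^{-J})^N=n^{-o(1)}$.

If $u\to\infty$, let $f$ equal $1$ on half of the children of each cube of level $J$, and $-1$ on the others. The histogram has risk $h/2$. Votes at level $J+1$ show that $\mathcal R_n(f)\le Ae^{-\theta u/b}\to0$. ∎

For the last proof, given $0<t<1$, let $J$ be the integer with $b^{-J}\le t<b^{1-J}$. A *needle* in a cube of level $i<J$ is a subcube of level $j(i)$, where $j(i)$ is the least $j>i$ such that $b^{-j}\le(j-i)t$.

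**Lemma 3.** *A needle $V$ in a cube of level $i<J$ satisfies $(J-i)t/(2b)\le|V|\le Jt$. Place one needle in each of several disjoint cubes, and let $f$ be $1$ on the union $U$ of the needles and $-1$ elsewhere. Then $\beta_f(t)=|U|$.*

*Proof.* Clearly $j=j(i)\le J$, which gives the upper bound. Minimality gives $b^{1-j}>(j-1-i)t$. Also $b^{1-j}>b^{J-j}t\ge(J-j+1)t$. Adding these two inequalities gives the lower bound.

The parents of the needles are disjoint. So $U$ occupies at most half of any cube $P$ that is not contained in a needle, and $m(P)=|U\cap P|$ for such a cube.

A tree can therefore reduce the error below $|U|$ only through needles whose parent it contains. For each such needle $V$, it gains at most $|V|\le(j(i)-i)t$. It also contains the $j(i)-i$ strict ancestors of $V$ inside the host cube, and these are distinct for distinct needles. Hence $K_t([0,1]^d)=|U|=m([0,1]^d)$, and $T_t$ is empty. ∎

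**Proof of Theorem 5.** The three rates are $1$-regular, after writing the last as $(\log(ex)/x)^\gamma$. By Corollary 1, it suffices to find the order of $\beta_{\mathcal F}(t)$ as $t\to0$.

For $f\in\mathcal F_w$, let $\nu_j$ be the number of cubes of level $j$ on which $f$ is not constant. These cubes are covered by blocks of higher level, so
$$\nu_j\le\sum_{i>j}w(i)b^{j-i}.\tag{12}$$

(i) Fix $j_0\ge1$ such that $w$ is nondecreasing and at least $b$ from $j_0$ on, and such that $\sum_{j\ge j_0}w(j)b^{-j}\le1$. For $J\ge j_0$ we have $w(J)\le w(J+1)$. The claimed rate at $1/t$ thus has the order of $S_1+S_2$, where
$$S_1=t\sum_{j<J}w(j),\qquad S_2=\sum_{j>J}w(j)b^{-j}.$$
Using the tree of nonconstant cubes of level less than $J$, and then (12), we get
$$\beta_f(t)\le K_t([0,1]^d)\le\nu_Jb^{-J}+t\sum_{j<J}\nu_j\le t\sum_{j\le J}w(j)+(1+b)S_2.$$
This proves the upper bound. We give separate examples for $S_2$ and $S_1$.

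*The term $S_2$.* Put $\Sigma=\sum_{j\ge J}\lfloor w(j+1)/b\rfloor b^{-j}$. Then $\Sigma\ge S_2/2$, and $b^{-J}<\Sigma\le1$. Choose a cube $Q$, of level $i\le J$, with $|Q|<\Sigma\le b|Q|$.

Partition $Q$ greedily: at each level $j\ge J$, take $\lfloor w(j+1)/b\rfloor$ of the remaining cubes, or all of them if there are fewer. The process ends because $\Sigma>|Q|$. Let $f$ be $1$ on half of the children of each piece, and $-1$ elsewhere.

This rule has $b-1$ blocks at each of the levels $1,\dots,i$. Its other blocks are the children of the pieces. Hence $f\in\mathcal F_w$, and
$$\beta_f(t)\ge\rho_f(J)=|Q|/2\ge S_2/(4b).$$

*The term $S_1$.* A single needle in $[0,1]^d$ gives a rule with $b-1$ blocks at each level before $j(0)$, and $b$ blocks at that level. It lies in $\mathcal F_w$ for small $t$. So $\beta_{\mathcal F_w}(t)\ge Jt/(2b)$.

Next put $k_j=\lfloor w(j)/b\rfloor-1$ for $j\ge j_0$, and $k_j=0$ before. For each $i<J$, take $k_i-k_{i-1}$ host cubes of level $i$. Place the hosts consecutively in lexicographic order, largest first. They fit by the choice of $j_0$, and their union is an initial segment. Put one needle in each host.

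At each level, at most one cube meets both this segment and its complement. So there are at most $b-1$ blocks of level $j$ outside the hosts. Inside the hosts there are at most $bk_{j-1}$. Since $b-1+bk_{j-1}\le w(j)$, the rule belongs to $\mathcal F_w$. By Lemma 3,
$$\beta_{\mathcal F_w}(t)\ge\frac t{2b}\sum_{i<J}(k_i-k_{i-1})(J-i)=\frac t{2b}\sum_{j<J}k_j.$$
As $w(j)\le bk_j+O(1)$, the two examples together give a lower bound of order $S_1$.

(ii) For even $j$, (12) gives $\nu_j\le(1-b^{-2})^{-1}<2$. Thus $\nu_j\le1$ for even $j$, and $\nu_j\le b$ for odd $j$.

A nonconstant cube of even level has only nonconstant children, and at most one nonconstant grandchild. So one of its children is nonconstant and has only constant children. It follows that every nonconstant cube $Q$, of either parity, contains such a cube $P$ at most two levels below it.

Splitting the cubes from $Q$ down to $P$ costs at most $3t$ and gains at least $m(P)\ge b^{-3}|Q|$. Hence $T_t$ contains all nonconstant cubes with $|Q|>3b^3t$. Since $\nu_j\le b$, we obtain $\beta_f(t)\le3b^4t$.

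Conversely, take a chain $Q_0\supset Q_2\supset\dots\supset Q_{2k}$ with $Q_{2l}\in\mathcal D_{2l}$ and $2k\in\{J,J+1\}$. Give a constant sign to each grandchild of $Q_{2l}$ other than the next member of the chain. Choose the signs so that no child of $Q_{2l}$ is constant.

This rule is in $\mathcal F_w$, and $\beta_f(t)\ge\rho_f(2k)\ge b^{-2k-2}\ge b^{-4}t$. Its pruned tree has at least $J-O(1)$ members, so $K_t([0,1]^d)\ge t(J-O(1))$. Finally, in each $Q_{2l}$ we may reverse the signs on one child that avoids the rest of the chain, independently for different $l$. The VC dimension is thus at least $k+1$ for every $k$.

(iii) On a cube $Q$ of level $j$, we have $\int_Q|f-E_jf|=4m(Q)(1-m(Q)/|Q|)\ge2m(Q)$. So for $f\in\mathcal H_{\gamma,L}$,
$$2\rho_f(j)\le\|f-E_jf\|_1\le\sum_{l\ge j}\|E_{l+1}f-E_lf\|_1\le Lb^{-\gamma j}.$$
Apply Proposition 1(ii) with the largest $j$ such that $b^{-j}/(2j)\ge t$. This gives $\beta_f(t)\le C(t\log(1/t))^\gamma$.

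For the lower bound, put needles in $k$ cubes of level $i=\lceil(1-\gamma/2)J\rceil$. By Lemma 3, each needle $V$ has measure $v=b^{-j(i)}\asymp t\log(1/t)$. The norm $\|E_{l+1}\mathbf 1_V-E_l\mathbf 1_V\|_1$ is at most $2v$, and it vanishes for $l\ge j(i)$. Hence the sum defining $\mathcal H_{\gamma,L}$ is at most $4kv^{1-\gamma}/(b^\gamma-1)$.

Take $k=\lfloor L(b^\gamma-1)v^{\gamma-1}/4\rfloor$. For small $t$ we have $1\le k\le b^i$. The rule then belongs to $\mathcal H_{\gamma,L}$, and $\beta_f(t)=kv\asymp(t\log(1/t))^\gamma$. ∎
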